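# An Exact Tradeoff between Acceleration and Robustness in Exploration Design for 1SPSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauand and Meyn showed that, with exact observations, zig-zag exploration reduces the asymptotic variance of single observation SPSA (1SPSA) from order $\epsilon^{-2}$ to order $\epsilon^2$, where $\epsilon$ is the exploration gain. We determine how much acceleration is possible for their recursion, with uniform averaging, under bounded noise that may depend on the past. The exploration may be any bounded, normalized sequence that ignores the observations and averages at the square-root rate.

Zig-zag exploration loses consistency under arbitrarily small noise. For objectives with an unknown additive constant, we find the exact curve relating variance reduction to worst-case bias, in every dimension. It is attained by reversing about $\sqrt N$ signs among $N$ independent probes. For quadratics bounded by $\Lambda$ near the minimizer, and noise bounded by $\delta$, the minimax asymptotic mean square of the averaged gradient is $(2\kappa_d+o(1))\Lambda\delta/(\epsilon^2N)$ as $\delta/\Lambda\to0$, with $\kappa_d$ explicit.

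## 1 Introduction

We wish to minimize $\Gamma:\mathbb R^d\to\mathbb R$ using one noisy evaluation per iteration. The algorithm is Spall's 1SPSA [15], with the stabilizing exploration gain of Lauand and Meyn [10]:

$$
\begin{aligned}
\theta_{n+1}&=\theta_n-\frac{\alpha_{n+1}}{\epsilon(\theta_n)}\,\xi_{n+1}\big[\Gamma(\theta_n+\epsilon(\theta_n)\xi_{n+1})+v_{n+1}\big],\\
\epsilon(\theta)&=\epsilon_\bullet\sqrt{1+\|\theta-\theta^{\rm ctr}\|^2/\sigma_p^2}.
\end{aligned}\tag{1}
$$

Here $\{\alpha_n\}$ is the step-size, $\xi=\{\xi_n\}$ is the exploration sequence, and $\{v_n\}$ is observation noise. The parameters $\epsilon_\bullet,\sigma_p>0$ and $\theta^{\rm ctr}$ are fixed.

With i.i.d. exploration, the variance is proportional to the square of the *level* of $\Gamma$ near its minimizer, divided by $\epsilon_\bullet^2$. The zig-zag sequence $\xi_n=(W_n-W_{n-1})/\sqrt2$ of [10], with $\{W_n\}$ i.i.d., removes this term because its partial sums telescope. That result is proved for $v\equiv0$, although noisy observations are a stated motivation for 1SPSA.

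*Failure of zig-zag exploration under small noise.* Independent probes tolerate any bounded noise that is determined before the probe is drawn. Correlated probes need not. Suppose a trace of the previous experiment remains in the measurement, so that $v_{n+1}=u^\intercal\xi_n$. With zig-zag exploration, the estimates then converge to their noise-free limit with probability zero, however small $u\neq0$ is (Prop. 2.1). This raises the question of how much variance a robust exploration sequence can remove.

**Approach to analysis:** Let $\pi$ be the long-run distribution of the probes, and put

$$
f(\theta,w)=-\frac{w\,\Gamma(\theta+\epsilon(\theta)w)}{\epsilon(\theta)},\qquad \bar f(\theta)=\int f(\theta,w)\,\pi(\mathrm dw).
$$

Denote the root of $\bar f$ by $\theta^*$, and write $\epsilon_*=\epsilon(\theta^*)$. Performance is measured as in [10], by the empirical target bias

$$
\beta_N=\frac1N\sum_{n=0}^{N-1}\bar f(\theta_n).
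$$

For a quadratic objective, $-\beta_N$ is the gradient at the Polyak–Ruppert average of the estimates.

The level of $\Gamma$ enters $\beta_N$ through the partial sums $S_N=\sum_{k\le N}\xi_k$. The noise shifts its mean through the conditional means $m_k=\mathsf E[\xi_k\mid\xi_1,\dots,\xi_{k-1}]$. These conditional means are also the only control available to keep $S_N$ small. Exploration design thus becomes a singular control problem, which can be solved explicitly.

**Contributions:** The following hold under assumptions (A1)–(A4) below, for non-anticipating noise bounded by $\delta$.

- *A lower bound.* Suppose one design serves both objectives $\Gamma\pm\Lambda$, and its asymptotic noise-free mean-square error is at most a fraction $r<1$ of the i.i.d. level term $d\Lambda^2/(\epsilon_*^2N)$. Then its worst-case asymptotic bias is at least $s\delta/(\epsilon_*\sqrt N)$. The curve $(r,s)$ is given by a Gaussian conditioned on a ball (Prop. 2.2). The exploration need not be stationary or Markovian.

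- *A matching design.* Reflected exploration attains every point of the curve. It converges from every initial condition under every bounded non-anticipating noise, and can be tuned to give the $O(\epsilon_\bullet^2)$ noise-free variance of zig-zag (Prop. 2.3).

- *A geometric mean law.* For quadratics of level at most $\Lambda$, the minimax value of $\limsup N\,\mathsf E\|\beta_N\|^2$ is $(2\kappa_d+o(1))\Lambda\delta/\epsilon_\bullet^2$ as $\delta/\Lambda\to0$ (Prop. 2.4). In fixed dimension, exploration design lowers the effective noise amplitude from $\Lambda$ to order $\sqrt{\Lambda\delta}$, and no further.

**Commentary:** The results are asymptotic in $N$, with all other parameters fixed. The lower bounds use noise that depends on past probes, and require good performance at all large $N$. They do not cover designs tuned to one known horizon, or non-uniform averaging.

They also do not cover algorithms that filter the observations, such as residual feedback [17] or the washout filter of [11]. Within the present setting, they show that changing the probes cannot replace knowledge of the level.

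**Literature Review:** The closest work is [10] and its sequel [11], both for exact observations. The sequel shows that uniformly ergodic exploration with zero asymptotic covariance typically creates a bias of order $\alpha_n/\epsilon_\bullet^2$. For the step-sizes used here, that bias is $o(n^{-1/2})$ and does not affect the leading mean-square error. The tradeoff below does. Deterministic probes for one-measurement SPSA appear earlier in [2].

That independent probes protect against nearly arbitrary noise is due to Granichin [6] and to Polyak and Tsybakov [13]; see also [1].

The conflict between balance and predictability is classical in clinical trials [3, 5]. For scalar Bernoulli probes, our design is essentially a forced-allocation rule of Soares and Wu [14] with a square-root boundary. Kuznetsova [9] shows that such rules minimize selection bias within prescribed boundaries. Optimality of reflection, and its verification by smooth fit, are standard ideas in singular control [7, 8]. The contribution here is the resulting exact theory for the nonlinear recursion (1), including its minimax error.

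## 2 Main Results

### 2.1 Preliminaries

**Notation:** Let $\mathcal F_n=\sigma(\zeta,\xi_1,\dots,\xi_n)$, where $\zeta$ is auxiliary randomness independent of $\xi$. Write

$$
\|X\|_p=(\mathsf E\|X\|^p)^{1/p},\qquad \|X\|_{4|n}=\mathsf E[\|X\|^4\mid\mathcal F_n]^{1/4},\qquad \lambda_n=\log^2(n+2).
$$

For $x\ne0$, put $\hat x=x/\|x\|$. Constants $C,c>0$ may change from line to line.

**Assumptions:** These are in force throughout.

**(A1)** $\alpha_n=\min\{\alpha_0,n^{-\rho}\}$, with $\alpha_0>0$ and $\rho\in(1/2,1)$. The initial condition is deterministic and arbitrary.

**(A2)** $\Gamma$ has Lipschitz gradient and Lipschitz Hessian. For some $\theta^{\rm opt}$ and $c_0>0$, and all $\theta$,

$$
\Gamma(\theta)-\Gamma(\theta^{\rm opt})\ge c_0\|\theta-\theta^{\rm opt}\|^2,\qquad \|\nabla\Gamma(\theta)\|\ge c_0\|\theta-\theta^{\rm opt}\|.
$$

**(A3)** The sequence $\xi$ is uniformly bounded, and is generated without reference to the observations. There is a compactly supported law $\pi$, with mean zero, identity covariance and vanishing third moments, such that for every polynomial $g$ of degree at most three,

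$$
\Big\|\sum_{j=n+1}^{n+k}[g(\xi_j)-\pi(g)]\Big\|_{4|n}\le C_g(\sqrt k+\lambda_n),\qquad n\ge0,\ k\ge1.\tag{2}
$$

**(A4)** One of the following holds:

1. $\Gamma$ is quadratic.
2. The bound (2) holds for all bounded Borel $g$ with $C_g=C\|g\|_\infty$, and $\epsilon_\bullet$ is below the threshold in Lemma A.1.

Assumption (A2) follows from the assumptions on the objective in [10], and does not require convexity. The stronger form of (2) holds for i.i.d., zig-zag, antithetic and periodic probes. By Poisson's equation and Burkholder's inequality, it also holds for functions of uniformly ergodic Markov chains.

**Performance criteria:** Let $\mathcal V_\delta$ be the set of noise sequences with $|v_n|\le\delta$ and $v_n$ measurable with respect to $\mathcal F_{n-1}$. This includes bounded independent noise, drift, and bounded functions of past estimates. Define

$$
\begin{aligned}
\mathcal E_\delta(\xi,\Gamma)&=\sup_{v\in\mathcal V_\delta}\limsup_{N\to\infty}N\,\mathsf E\|\beta_N\|^2,\\
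\mathcal B_\delta(\xi,\Gamma)&=\sup_{v\in\mathcal V_\delta}\limsup_{N\to\infty}\sqrt N\,\|\mathsf E\beta_N-\mathsf E\beta_N^0\|,
\end{aligned}
$$

where $\beta_N^0$ corresponds to $v\equiv0$. For i.i.d. and zig-zag probes, Lemma A.2 shows that $\mathcal E_0$ is the asymptotic variance studied in [10].

**The tradeoff curve:** Let $Z\sim N(0,I_d)$, and let $c_d=\mathsf E|u_1|$ for $u$ uniform on the unit sphere. For $b>0$, set

$$
r(b)=\frac1d\,\mathsf E\big[\|Z\|^2\bigm|\|Z\|\le b\big],\qquad \ell(b)=\frac{d\,(1-r(b))}{b},\qquad s(b)=c_d\,\ell(b).
$$

The function $r$ increases continuously from $0$ to $1$. Finally, put

$$
\kappa_d=c_d\,d\sqrt{\frac d{d+2}},
$$

so that $\kappa_1=1/\sqrt3$, and $\kappa_d\sim\sqrt{2d/\pi}$ as $d\to\infty$.

### 2.2 Design Limits for 1SPSA

The four propositions are proved in Section A.5.

**Fragility of stationary correlation.** A stationary design can reduce the covariance of $S_N$ only if it has a nonzero correlation at some lag. Any such correlation can be exploited.

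**Proposition 2.1.** *Suppose $\xi$ is stationary and ergodic with marginal $\pi$, and $\mathsf E[\xi_{j+1}\xi_1^\intercal]u\ne0$ for some $j\ge1$ and $u\in\mathbb R^d$. If $v_n=u^\intercal\xi_{n-j}$ for $n>j$, then $\mathsf P(\theta_n\to\theta^*)=0$. For zig-zag exploration this applies with $j=1$ and every $u\ne0$.*

**The price of acceleration.** Adding a constant to $\Gamma$ changes neither $\bar f$ nor $\theta^*$. We express uncertainty about the level by requiring one design to serve two such objectives.

**Proposition 2.2.** *Under (A1)–(A4), the following hold for all $\Lambda,\delta>0$.*

*(i) For every $b>0$,*

$$
\max_\pm\mathcal E_0(\xi,\Gamma\pm\Lambda)\le r(b)\frac{d\Lambda^2}{\epsilon_*^2}
\quad\Longrightarrow\quad
\min_\pm\mathcal B_\delta(\xi,\Gamma\pm\Lambda)\ge s(b)\frac{\delta}{\epsilon_*}.
$$

*(ii) The worst-case error satisfies*

$$
\max_\pm\mathcal E_\delta(\xi,\Gamma\pm\Lambda)\ \ge\ \frac1{\epsilon_*^2}\inf_{b>0}\big\{d\Lambda^2r(b)+\delta^2s(b)^2\big\}\ \ge\ \frac{2\kappa_d\,\delta(\Lambda-2\delta)}{\epsilon_*^2}.
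$$

**Reflected exploration.** Fix $b>0$ and a symmetric, compactly supported law $\pi$ with identity covariance. Let $\bar w$ be the largest norm on its support, and let $\{W_n\}$ be i.i.d. with law $\pi$. Starting from $Q_0=0$:

1. If $\|Q_n\|\le b\sqrt n$, set $\xi_{n+1}=W_{n+1}$.
2. Otherwise, set $\xi_{n+1}=-W_{n+1}$ with probability $(\hat Q_n^\intercal W_{n+1})_+/\bar w$, and $\xi_{n+1}=W_{n+1}$ with the remaining probability.
3. Let $Q_{n+1}$ be the projection of $Q_n+\xi_{n+1}$ onto the ball of radius $b\sqrt{n+1}+\lambda_{n+1}$ about the origin.

The projection acts only finitely often, so $Q_n$ is essentially the running sum of the probes. Define

$$
G=\int ww^\intercal\,\Gamma(\theta^*+\epsilon_*w)\,\pi(\mathrm dw),\qquad h(w)=f(\theta^*,w)+\frac{Gw}{\epsilon_*},\qquad \sigma^2=\pi(\|h\|^2).
$$

**Proposition 2.3.** *Reflected exploration satisfies (A3) and the stronger form of (2). The expected number of reversed signs up to time $N$ is $O(\sqrt N)$. Suppose (A1) and (A2) hold, and either $\Gamma$ is quadratic or $\epsilon_\bullet$ is sufficiently small. Then:*

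*(i) For every $\delta$ and every $v\in\mathcal V_\delta$, $\theta_n\to\theta^*$ almost surely and in mean square.*

*(ii) The noise-free error and worst-case bias are*

$$
\mathcal E_0=r(b)\frac{\|G\|_F^2}{\epsilon_*^2}+\sigma^2,\qquad \mathcal B_\delta=s(b)\frac\delta{\epsilon_*}.
$$

*Moreover, $G=\Gamma(\theta^*)I+O(\epsilon_\bullet^2)$ and $\sigma^2=O(\epsilon_\bullet^2)$.*

Take Bernoulli probes and $\Gamma(\theta)=\|\theta-\theta^{\rm opt}\|^2-d\epsilon_*^2$. The objectives $\Gamma\pm\Lambda$ have $G=\pm\Lambda I$ and $\sigma=0$. Both inequalities in Prop. 2.2(i) are then equalities, for every $b$ and $d$.

For a general objective, the choice $b=\epsilon_\bullet^2$ gives $\mathcal E_0=O(\epsilon_\bullet^2)$, as for zig-zag, while retaining convergence under noise.

**The minimax error.** Let $\mathcal Q_\Lambda$ be the set of quadratics with positive definite Hessian that satisfy $|\Gamma|\le\Lambda$ on the ball of radius $\sqrt d\,\epsilon(\theta^{\rm opt})$ about their minimizer.

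**Proposition 2.4.** *Under (A1), with the infimum over all exploration sequences satisfying (A3),*

$$
\inf_\xi\sup_{\Gamma\in\mathcal Q_\Lambda}\mathcal E_\delta(\xi,\Gamma)=(2\kappa_d+o(1))\frac{\Lambda\delta}{\epsilon_\bullet^2}\qquad\text{as }\delta/\Lambda\to0,\ d\text{ fixed}.
$$

*This is attained by reflected exploration with $\pi$ uniform on $\{\pm\sqrt d\,e_i\}$ and $b^2=c_d\sqrt{d(d+2)}\,\delta/\Lambda$.*

## 3 Numerical Example

The values here come from the formulas above, not from simulation.

**Setup:** Take $d=1$, $\theta^{\rm ctr}=0$, Bernoulli probes, and $\Gamma(\theta)=\theta^2-\epsilon_\bullet^2\pm\Lambda$. Reflected exploration tosses a fair coin unless $|Q_n|>b\sqrt n$, in which case it steps toward zero. In this case

$$
s(b)=\frac{e^{-b^2/2}}{\int_0^be^{-x^2/2}\,\mathrm dx},\qquad r(b)=1-b\,s(b).
$$

**Results:**

| $b$ | $\infty$ (i.i.d.) | 2 | 1 | 0.5 | 0.1 |
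|---|---|---|---|---|---|
| Variance factor $r$ | 1 | 0.774 | 0.291 | 0.0806 | 0.00333 |
| Bias factor $s$ | 0 | 0.113 | 0.709 | 1.84 | 9.97 |

For $\Lambda=1$ and $\delta=0.01$, i.i.d. exploration gives $\epsilon_\bullet^2\mathcal E_\delta=(\Lambda+\delta)^2\approx1.02$. If the level were known and subtracted, it would give $10^{-4}$. By Prop. 2.2(ii), no design satisfying (A3) achieves less than $0.0113$ for both signs.

## 4 Conclusions

Within the class (A3), variance reduction for 1SPSA has an exactly computable cost in sensitivity to bounded non-anticipating noise. An optimal design leaves almost all probes independent and corrects their sum only at a square-root boundary. The minimax constant when $\delta$ and $\Lambda$ are comparable remains open, as does the tradeoff for other averaging weights.

## A Technical Proofs

Write $\tilde\theta_n=\theta_n-\theta^*$ and $\tilde f=f-\bar f$. Since $\zeta$ is independent of $\xi$, we have $m_k=\mathsf E[\xi_k\mid\mathcal F_{k-1}]$. The recursion becomes

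$$
\begin{aligned}
\theta_k&=\theta_{k-1}+\alpha_k\Big[\bar f(\theta_{k-1})+D_k-\frac{v_km_k}{\epsilon(\theta_{k-1})}\Big],\\
D_k&=\tilde f(\theta_{k-1},\xi_k)-\frac{v_k(\xi_k-m_k)}{\epsilon(\theta_{k-1})}.
\end{aligned}\tag{3}
$$

### A.1 Lipschitz continuity and stability of the mean flow

Parts (i) and (ii) of the next lemma are from [10, 11]. We recall the argument for completeness.

**Lemma A.1.** *There is a threshold for $\epsilon_\bullet$, unchanged by adding a constant to $\Gamma$ and not needed for quadratics, below which the following hold.*

*(i) $f(\cdot,w)$ is Lipschitz, uniformly for bounded $w$.*

*(ii) The mean flow $\dot\vartheta=\bar f(\vartheta)$ is globally exponentially stable, with equilibrium $\theta^*=\theta^{\rm opt}+O(\epsilon_\bullet)$.*

*(iii) For $\mathcal F_n$-measurable $\theta,\theta'$, with sums over $n<j\le n+k$,*

$$
\begin{aligned}
\Big\|\sum\tilde f(\theta,\xi_j)\Big\|_{4|n}&\le C\lambda_n\sqrt k\,(1+\|\theta\|),\\
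\Big\|\sum[\tilde f(\theta,\xi_j)-\tilde f(\theta',\xi_j)]\Big\|_{4|n}&\le C\lambda_n\sqrt k\,\|\theta-\theta'\|.
\end{aligned}
$$

*Proof.* Both $\epsilon$ and $\Gamma/\epsilon$ have bounded gradients. Hence (i) follows from

$$
f(\theta,w)=-w\frac{\Gamma(\theta)}{\epsilon(\theta)}-ww^\intercal\int_0^1\nabla\Gamma(\theta+t\epsilon(\theta)w)\,\mathrm dt.
$$

For a quadratic, this is a cubic polynomial in $w$ with coefficients Lipschitz in $\theta$, and $\bar f=-\nabla\Gamma$. This gives (ii) and (iii).

In the other case of (A4), part (iii) follows by applying (2) to the coordinates of $f(\theta,\cdot)$ and $f(\theta,\cdot)-f(\theta',\cdot)$, restricted to a large ball. Random $\theta,\theta'$ are handled by countably valued approximation.

For (ii), the display gives $\bar f=-\nabla\Gamma+e$, where $\|e(\theta)\|+\|\partial e(\theta)\|\le C\epsilon(\theta)$ uniformly in $\epsilon_\bullet\le1$. The matrix $\nabla^2\Gamma(\theta^{\rm opt})$ is positive definite, so the contraction principle gives a root within $O(\epsilon_\bullet)$ of $\theta^{\rm opt}$. Set

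$$
V(\theta)=\Gamma(\theta)-\Gamma(\theta^*)-\nabla\Gamma(\theta^*)^\intercal(\theta-\theta^*).
$$

Uniformly for small $\epsilon_\bullet$, we have $V\asymp\|\theta-\theta^*\|^2$ and $\|\nabla V\|\asymp\|\theta-\theta^*\|$. This follows from strong convexity on a fixed ball about $\theta^{\rm opt}$, and from (A2) outside it. The two bounds on $e$ give

$$
\|\bar f(\theta)+\nabla V(\theta)\|=\|e(\theta)-e(\theta^*)\|\le C\epsilon_\bullet\|\theta-\theta^*\|.
$$

Thus $\nabla V^\intercal\bar f\le-cV$ for small $\epsilon_\bullet$. ∎

### A.2 Reduction to partial sums

Fix $\gamma\in(\rho,1)$. Put $N^-=\lfloor N-N^\gamma\rfloor$ and $P_N=\sum_{k\le N}|v_k|\,\|m_k\|$.

**Lemma A.2.** *Suppose $v\in\mathcal V_\delta$ and $\|P_N\|_4=O(\sqrt N)$. Then $\theta_n\to\theta^*$ almost surely and in mean square, and*

$$
N\beta_N=-\sum_{k=1}^Nf(\theta^*,\xi_k)+\frac1{\epsilon_*}\sum_{k=1}^Nv_k\xi_k+R_N,\tag{4}
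$$

*where $\|R_N\|_2\le o(\sqrt N)+C\|P_N-P_{N^-}\|_2$.*

The proof combines the ODE method [4] with the bisection used in sewing lemmas; see [12].

*Proof. Step 1: blocks.* Choose $T$ so that, over any time at least $T$, the mean flow reduces the distance to $\theta^*$ by a factor of four. Let $n_0=0$, and let $n_{i+1}$ be the first integer with $\sum_{n_i<k\le n_{i+1}}\alpha_k\ge T$. Put

$$
a_i=\alpha_{n_i+1},\quad x_i=\|\tilde\theta_{n_i}\|,\quad y_i=\max_{n_i\le n\le n_{i+1}}\|\tilde\theta_n\|,\quad p_i=P_{n_{i+1}}-P_{n_i}.
$$

The symbol $C_i$ denotes any factor of the form $C\log^C(n_i+2)$. By (A1):

- $n_{i+1}-n_i\asymp1/a_i$ and $n_{i+1}/n_i\to1$;
- $O(N^{1-\rho})$ blocks meet $[0,N]$;
- $\sum_iC_ia_i<\infty$, because $\rho>1/2$.

Also $a_ip_i\le C$. Within block $i$, linear growth and Gronwall's inequality give

$$
y_i\le C(1+x_i),\qquad \|\theta_k-\theta_{k-1}\|\le Ca_i(1+x_i).\tag{5}
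$$

*Step 2: bisection.* For $n<n'$ in block $i$, define

$$
J(n,n')=\sum_{n<k\le n'}[\tilde f(\theta_{k-1},\xi_k)-\tilde f(\theta_n,\xi_k)].
$$

Then $J(n,n+1)=0$, and for the integer midpoint $\bar n$,

$$
J(n,n')=J(n,\bar n)+J(\bar n,n')+\sum_{\bar n<k\le n'}[\tilde f(\theta_{\bar n},\xi_k)-\tilde f(\theta_n,\xi_k)].
$$

Iterate this identity through logarithmically many generations. In each generation apply Lemma A.1(iii) and then Cauchy–Schwarz. For $q\in\{2,4\}$ this gives

$$
\|J(n,n')\|_q\le C_i\sqrt{n'-n}\;V_{i,q}.\tag{6}
$$

Here $V_{i,q}^2$ is the maximum of $\sum\|\theta_{k'}-\theta_k\|_q^2$ over families of non-overlapping intervals $[k,k']$ in the block.

By (5), $V_{i,4}\le C(1+\|x_i\|_4)$. The second term of $D_k$ is a bounded martingale difference. Consequently,

$$
\Big\|\sum_{n<k\le n'}D_k\Big\|_4\le C_i(1+\|x_i\|_4)\sqrt{n'-n}.\tag{7}
$$

The bound for the full block also holds for the maximal partial sum. Indeed, in a dyadic decomposition the largest increment in generation $j$ contributes a relative factor $O(2^{j/4}2^{-j/2})$, which is summable. Summation by parts now shows that

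$$
E_i:=\max_{n_i\le n\le n_{i+1}}\Big\|\sum_{n_i<k\le n}\alpha_kD_k\Big\|
\quad\text{satisfies}\quad
\|E_i\|_4\le C_i\sqrt{a_i}\,(1+\|x_i\|_4).
$$

*Step 3: convergence.* Compare (3) with the mean flow started at $\theta_{n_i}$. The Euler error is at most $Ca_ix_i$. Gronwall's inequality gives, for all large $i$,

$$
x_{i+1}\le\tfrac12x_i+C(E_i+a_ip_i),\qquad y_i\le C(x_i+E_i+a_ip_i).
$$

Since $C_i\sqrt{a_i}\to0$, taking norms shows that $\sup_i\|x_i\|_4<\infty$. Iteration then yields

$$
y_i\le z_i+C\varpi_i,\qquad \|z_i\|_4\le C_i\sqrt{a_i},\qquad \varpi_i=\sum_{j\le i}2^{j-i}a_jp_j.\tag{8}
$$

All constants so far depend on the noise only through $\delta$.

Since $\sum\mathsf Ez_i^2<\infty$, we have $z_i\to0$ almost surely. Also $\mathsf E[\alpha_NP_N]=O(N^{1/2-\rho})$. Borel–Cantelli along powers of two, and monotonicity of $P_N$, give $\alpha_NP_N\to0$. Hence $\varpi_i\to0$ and $\theta_n\to\theta^*$ almost surely. Bounded fourth moments give convergence in mean square.

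*Step 4: the remainder.* Rearranging (1) gives $R_N=R_N^1-R_N^2+R_N^3$, where, with sums over $k\le N$,

$$
\begin{gathered}
R^1_N=\sum\frac{\theta_k-\theta_{k-1}}{\alpha_k},\qquad
R^2_N=\sum[\tilde f(\theta_{k-1},\xi_k)-\tilde f(\theta^*,\xi_k)],\\
R^3_N=\sum v_k\xi_k\Big[\frac1{\epsilon(\theta_{k-1})}-\frac1{\epsilon_*}\Big].
\end{gathered}
$$

The bracket in $R_N^3$ is bounded and tends to zero, so the martingale part of $R_N^3$ has second moment $o(N)$. For every $n$, its predictable part is bounded by

$$
CP_n+CP_N\sup_{k\ge n}\min(1,\|\tilde\theta_k\|).
$$

Hölder's inequality, followed by $n\to\infty$, gives $\|R_N^3\|_2=o(\sqrt N)$.

To estimate the other two terms we may set $v_k=0$ for $k>N$. Summation by parts gives

$$
\|R_N^1\|\le C+\frac{\|\tilde\theta_N\|}{\alpha_N}+C\sum_{1\le k<N}k^{\rho-1}\|\tilde\theta_k\|.
$$

Insert (8). There are three contributions.

- The variables $z_i$ contribute $O(N^{\rho/2}\log^CN)$ in $L_2$.
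- The variables $\varpi_i$ contribute at most $C\sum_j(n_j+1)^{\rho-1}p_j$ to the last sum. This is $o(\sqrt N)$ in $L_2$, because the weights tend to zero.
- At least $cN^{\gamma-\rho}$ blocks separate $N^-$ from $N$. Hence $\varpi_i$ contributes at most $o(1)+C(P_N-P_{N^-})$ to the middle term.

For $R_N^2$, equations (3) and (7) give, within block $i$,

$$
\|\theta_{k'}-\theta_k\|_2\le C_ia_i\big[(k'-k)\|y_i\|_2+\sqrt{k'-k}+\|P_{k'}-P_k\|_2\big].
$$

The squares of non-overlapping increments of $P$ sum to at most $p_i^2$. Therefore $V_{i,2}\le C_i(\sqrt{a_i}+\|\varpi_i\|_2)$.

By (6) and Lemma A.1(iii), block $i$ contributes at most $C_i(1+a_i^{-1/2}\|\varpi_i\|_2)$ to $\|R_N^2\|_2$. Summing gives

$$
\|R_N^2\|_2\le CN^{1-\rho}\log^CN+\sum_jC_j\sqrt{a_j}\,\|p_j\|_2.
$$

We have $\sum_jC_j^2a_j<\infty$ and $\sum_j\|p_j\|_2^2\le\|P_N\|_2^2=O(N)$. Cauchy–Schwarz, applied beyond a large fixed index, shows that the last sum is $o(\sqrt N)$. ∎

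### A.3 Balance requires predictability

The first lemma constructs the verification function for the control problem.

**Lemma A.3.** *The function $r$ increases continuously from $0$ to $1$, and*

$$
r(b)\le\frac{b^2}{d+2},\qquad s(b)\sqrt{d\,r(b)}\ge\kappa_d(1-r(b))^{3/2}.\tag{9}
$$

*For each $b>0$ there are $\mu_b>0$ and a 1-Lipschitz function $\phi$, with bounded Lipschitz Hessian, such that*

$$
\Delta\phi(y)-y^\intercal\nabla\phi(y)\ge\ell(b)+\mu_b\big(d\,r(b)-\|y\|^2\big),\qquad y\in\mathbb R^d.\tag{10}
$$

*Proof.* Let $q(x)=x^{d-1}e^{-x^2/2}$, and set

$$
\Psi(x)=\frac1{q(x)}\int_0^xq=\sum_{j\ge0}\frac{x^{2j+1}}{d(d+2)\cdots(d+2j)}.
$$

The series follows from the equation $\Psi'+(\frac{d-1}x-x)\Psi=1$. Since $(xq)'=(d-x^2)q$,

$$
\ell(b)=\frac1{\Psi(b)},\qquad \frac1{1-r(b)}=1+\frac{b^2}{d+2}+\frac{b^4}{(d+2)(d+4)}+\cdots.
$$

This proves the first assertion. It also gives $r\le b^2/(d+2)\le r/(1-r)$, and hence (9).

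Put $\nu=1/(b\Psi'(b)-\Psi(b))>0$ and $\mu_b=\nu\Psi'(b)$. Define

$$
\psi(x)=\begin{cases}\mu_bx-\nu\Psi(x),&x\le b,\\1,&x>b,\end{cases}
\qquad \phi(y)=\int_0^{\|y\|}\psi.
$$

On $[0,b]$ the function $\psi$ is concave, with $\psi(0)=0$, $\psi(b)=1$ and $\psi'(b)=0$. Thus $0\le\psi\le1$. Inside the ball, $\phi$ is a power series in $\|y\|^2$, and its first two derivatives match at the boundary. This gives the stated regularity.

Write $x=\|y\|$. For $x\le b$,

$$
\Delta\phi-y^\intercal\nabla\phi+\mu_bx^2=\psi'+\Big(\frac{d-1}x-x\Big)\psi+\mu_bx^2=\mu_bd-\nu.\tag{11}
$$

Because $\psi(b)=1$, the constant equals $\ell(b)+\mu_bd\,r(b)$.

For $x\ge b$, the left side of (11) is the convex function $k(x)=(d-1)/x-x+\mu_bx^2$. It equals the same constant at $b$. Differentiating (11) from the left gives $k'(b)=-\psi''(b-)>0$. So $k$ increases on $[b,\infty)$, which proves (10). ∎

A general exploration sequence may be so predictable that Lemma A.2 does not apply to every noise. We therefore give the noise a budget.

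Fix $\eta\in(0,1)$, and let $N_j=\lceil(1+\eta)^j\rceil$ for $j\ge j_0$, with $j_0$ large. Set $\chi_k=1$ if, for some such $j$,

$$
N_j<k\le N_{j+1}^-\qquad\text{and}\qquad\sum_{N_j<i<k}\|m_i\|<\sqrt{N_j}.
$$

Otherwise set $\chi_k=0$. This sequence is predictable and depends only on $\xi$.

If $|v_k|\le\delta\chi_k$, then $P_N\le C_\eta\sqrt N$ and $P_{N_j}=P_{N_j^-}$. Hence (4) holds with $\|R_{N_j}\|_2=o(\sqrt{N_j})$.

Define

$$
Y_j=\frac{S_{N_j}}{\sqrt{N_j}},\qquad q_j=\mathsf E\|Y_j\|^2,\qquad l_j=\frac1{\sqrt{N_j}}\,\mathsf E\sum_{k\le N_j}\chi_k\|m_k\|.
$$

The sequences $q_j$ and $l_j$ are bounded. Let $(\bar q_\eta,\bar l_\eta)$ be a limit point of their joint Cesàro averages.

**Lemma A.4.** *For each $b>0$ there is $C$, independent of $\eta$, such that*

$$
(1+C\sqrt\eta)\,\bar l_\eta\ge\ell(b)+\mu_b\big(d\,r(b)-\bar q_\eta\big)-C\sqrt\eta.
$$

*Proof.* With sums over $N_j<k\le N_{j+1}$, put

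$$
M_j=\frac{\sum(\xi_k-m_k)}{\sqrt{N_j}},\qquad K_j=\frac{\sum m_k}{\sqrt{N_j}},\qquad H_j=\frac{\mathsf E\sum\chi_k\|m_k\|}{\sqrt{N_j}}.
$$

Let $\tau_j$ be the last index in this range with $\chi_k=1$. The active indices form an initial segment of the range, so $\tau_j$ is a stopping time.

Either $\tau_j=N_{j+1}^-$, or the budget has been exhausted. By Markov's inequality, exhaustion has probability at most $H_j$. Write $m_k=\xi_k-(\xi_k-m_k)$ and apply (2) on each event $\{\tau_j=n\}$. This gives

$$
\mathsf E\Big\|\sum_{\tau_j<k\le N_{j+1}}m_k\Big\|\le C\,\mathsf E\sqrt{N_{j+1}-\tau_j}+C\lambda_{N_{j+1}}.
$$

Consequently, as $j\to\infty$,

$$
\mathsf E\|K_j\|\le(1+C\sqrt\eta)H_j+o(1).
$$

The same two cases give $N_j^{-1}\mathsf E\sum\|m_k\|^2\le C\eta H_j+o(1)$. Combining this with (2) for quadratic $g$,

$$
\mathsf E\big\|\mathsf E[M_jM_j^\intercal\mid\mathcal F_{N_j}]-\eta I\big\|\le C\eta H_j+o(1).
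$$

Now $Y_{j+1}=\sqrt{N_j/N_{j+1}}\,(Y_j+M_j+K_j)$. Since $\phi$ is 1-Lipschitz, deleting $K_j$ changes $\phi(Y_{j+1})$ by at most $\|K_j\|$.

Expand what remains to second order about $Y_j$. Use $\mathsf E[M_j\mid\mathcal F_{N_j}]=0$, $\|M_j\|_4\le C\sqrt\eta$ and $\|Y_j\|_4\le C$. With (10), the result is

$$
\mathsf E\phi(Y_{j+1})-\mathsf E\phi(Y_j)\ge\frac\eta2\big[\ell(b)+\mu_b(d\,r(b)-q_j)\big]-(1+C\sqrt\eta)H_j-C\eta^{3/2}-o(1).
$$

The Cesàro averages of the left side vanish. Also $H_j=\sqrt{N_{j+1}/N_j}\,l_{j+1}-l_j$. Along the chosen subsequence, its averages converge to $(\sqrt{1+\eta}-1)\bar l_\eta\le\eta\bar l_\eta/2$. Dividing by $\eta/2$ completes the proof. ∎

### A.4 Variance analysis for reflected exploration

By symmetry of $\pi$, the conditional law of $\xi_{n+1}$ given $\mathcal F_n$ is

$$
(1+m_{n+1}^\intercal w)\,\pi(\mathrm dw),\qquad m_{n+1}=-\frac{\hat Q_n}{\bar w}\,\mathbf 1\{\|Q_n\|>b\sqrt n\}.\tag{12}
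$$

Its conditional second moment is $I$. Put $L_n=\sum_{k\le n}\|m_k\|$, and define the overshoot $O_n=(\|Q_n\|-b\sqrt n)_+\le\lambda_n$.

**Lemma A.5.** *We have $\sup_n\|O_n\|_4<\infty$ and $\sup_n\|S_n-Q_n\|\in L_4$. Moreover,*

$$
\|L_{n+k}-L_n\|_{4|n}\le C(\sqrt k+O_n).\tag{13}
$$

*Proof.* Let $O'_{n+1}\ge O_{n+1}$ be the overshoot before projection. If $O_n=0$, then $O'_{n+1}\le\bar w$. Otherwise,

$$
\|Q_n+\xi_{n+1}\|\le\|Q_n\|+\hat Q_n^\intercal\xi_{n+1}+C/\sqrt n,
$$

and the middle term is bounded, with conditional mean $-1/\bar w$. For some $c,c'>0$ and all large $n$, it follows that

$$
\mathsf E[e^{cO'_{n+1}}\mid\mathcal F_n]\le(1-c')e^{cO_n}+C.
$$

Thus $\sup_n\mathsf Ee^{cO'_n}<\infty$. The projection acts at time $n$ with probability at most $Ce^{-c\lambda_n}$, and moves the state by at most $\bar w$. Since $\sum e^{-c\lambda_n/4}<\infty$, the first two claims follow.

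For (13), first take $k\le n$ and set $\varrho(x)=(\|x\|^2+b^2n)^{1/2}$. Projection does not increase $\varrho$. Taylor's theorem gives, for $j\ge n$,

$$
\varrho(Q_{j+1})\le\varrho(Q_j)+\nabla\varrho(Q_j)^\intercal(\xi_{j+1}-m_{j+1})-\frac{\|m_{j+1}\|}{\sqrt2}+\frac C{\sqrt n}.
$$

Let $t$ be the last index in $[n,n+k)$ with $O_t>0$. If there is none, $L_{n+k}=L_n$. Otherwise $\varrho(Q_n)-\varrho(Q_t)\le O_n$, and summing over $n\le j<t$ gives

$$
L_{n+k}-L_n\le C\big(1+O_n+k/\sqrt n+M^*\big).
$$

Here $M^*$ is the maximal absolute value, over $k$ steps, of a martingale with bounded increments. Burkholder's inequality proves (13).

For $k>n$, split the range into intervals whose endpoints double, and use $O_j\le C\sqrt j$. ∎

Fix $v\in\mathcal V_\delta$. On $0\le t\le1$, consider the linear interpolations of the following processes at time $Nt$, divided by $\sqrt N$:

$$
S_n,\quad L_n,\quad\sum_{k\le n}(\xi_k-m_k),\quad\sum_{k\le n}h(\xi_k),\quad\sum_{k\le n}v_k(\xi_k-m_k),\quad\sum_{k\le n}v_km_k.
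$$

The function $h$ is orthogonal in $L_2(\pi)$ to constants and linear functions. By (12), the fourth process is therefore a martingale.

By Lemma A.5, every increment over $k$ steps has $L_4$ norm at most $C\sqrt k$. The scaled processes are thus tight, and their values are uniformly square integrable. Let $(X,L,B,B^h,U',U'')$ be any subsequential weak limit. Write $U=U'+U''$, and let $\{\mathcal G_t\}$ be the filtration of the limit.

**Lemma A.6.** *$B^h$ is a centered Brownian motion independent of $X$, with $\mathsf E\|B_1^h\|^2=\sigma^2$. Furthermore, for every unit vector $u$,*

$$
\mathsf E[X_1X_1^\intercal]=r(b)I,\qquad \mathsf E\int_0^1|u^\intercal\hat X_t|\,\mathrm dL_t=s(b).
$$

*Proof.* By (12), the conditional covariance of $(\xi_k-m_k,h(\xi_k))$ differs from $\operatorname{diag}(I,\pi(hh^\intercal))$ by $O(\|m_k\|)$. The sum of these errors is $O(\sqrt N)$ in mean. Lévy's characterization shows that $B$ and $B^h$ are independent $\mathcal G_t$-Brownian motions, with $B$ standard.

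Passing to the limit in (12) gives

$$
X_t=B_t-\int_0^t\hat X\,\mathrm dL,\qquad\|X_t\|\le b\sqrt t,\tag{14}
$$

where $L$ is continuous and increases only when $\|X_t\|=b\sqrt t$. To justify convergence of the integrals on $[t_0,1]$, replace $\hat x$ by the continuous function $x/\max(\|x\|,b\sqrt t)$. Continuity of $L$ then allows $t_0\downarrow0$. The same argument shows that $N^{-1/2}\sum_{k\le N}|u^\intercal m_k|$ converges jointly to $\int_0^1|u^\intercal\hat X|\,\mathrm dL$.

By convexity of the ball, the distance between two solutions of (14) with the same $B$ cannot increase. Hence $(X,L)$ is a function of $B$, equivariant under orthogonal maps. In particular it is independent of $B^h$, and its law is invariant under orthogonal maps.

The process $e^{-\tau/2}X_{e^\tau}$, $\tau\le0$, is an Ornstein–Uhlenbeck process with drift $-y/2$, normally reflected in the ball of radius $b$. Equations with Lipschitz coefficients reflected in a ball have unique strong solutions [16]. This one is reversible for the standard Gaussian conditioned on the ball.

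Two solutions with the same driving noise approach each other at rate $e^{-\tau/2}$. Comparing with a stationary solution started at a time tending to $-\infty$ shows that $X_t/\sqrt t$ has the conditioned Gaussian law. Thus $\mathsf E[X_tX_t^\intercal]=r(b)tI$.

Itô's formula for $\|X_t\|^2$ now gives

$$
d\,r(b)\,t=d\,t-2b\int_0^t\sqrt\tau\;\mathrm d\,\mathsf EL_\tau.
$$

Therefore $\mathsf EL_1=\ell(b)$. Averaging over $u$ and using orthogonal invariance proves the last claim. ∎

**Lemma A.7.** *There is a function $\omega$, depending only on $d$, with $\omega(b)\to0$ as $b\to0$, such that for $b<1$ and $\|G\|_{\rm op}\le\Lambda$,*

$$
\mathsf E\|GX_1+U_1\|^2\le\frac{d\,\Lambda^2b^2}{d+2}+(1+\omega(b))\frac{d^2c_d^2\delta^2}{b^2}+\omega(b)\Lambda\delta.
$$

*Proof.* By (9), the first term bounds $\mathsf E\|GX_1\|^2$. The limit inherits the following bounds, for $t_0<t_1$ and all $u$:

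$$
\|U'_{t_1}-U'_{t_0}\|_2\le\delta\sqrt d,\qquad|u^\intercal(U''_{t_1}-U''_{t_0})|\le\delta\int_{t_0}^{t_1}|u^\intercal\hat X|\,\mathrm dL.\tag{15}
$$

*The noise term.* Let $g$ be a homogeneous polynomial of degree $j\ge1$. Apply Itô's formula to $b\sqrt t\,g(X_t/(b\sqrt t))$. On the ball, its spatial gradient is bounded and its time derivative is $O(b/\sqrt t)$. Euler's identity at the boundary gives

$$
\Big\|j\int_{t_0}^1g(\hat X)\,\mathrm dL-\int_{t_0}^1\frac{\Delta g(X_t/(b\sqrt t))}{2b\sqrt t}\,\mathrm dt\Big\|_2\le C_g,
$$

uniformly in $b<1$ and $t_0\in[0,1]$. With $g(x)=\|x\|^2$, this becomes

$$
\big\|L_1-L_{t_0}-d(1-\sqrt{t_0})/b\big\|_2\le C.\tag{16}
$$

For harmonic $g$, it gives $\|\int_0^1g(\hat X)\,\mathrm dL\|_2\le C_g$.

Constants and spherical harmonics span a dense subspace of the continuous functions on the sphere. Hence, for each continuous $g$, the variable $b\int_0^1g(\hat X)\,\mathrm dL$ converges in $L_2$, as $b\to0$, to $d$ times the spherical mean of $g$. A finite net of directions then gives

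$$
b\sup_{\|u\|=1}\int_0^1|u^\intercal\hat X|\,\mathrm dL\to d\,c_d\quad\text{in }L_2.
$$

By (15), $\|U_t\|_2\le(1+o(1))\,\delta d\,c_d/b$, uniformly in $t\le1$ and in the noise.

*The cross term.* Take $t_0=1-b$. By (15) and (16), $\|U_1-U_{t_0}\|_2\le C\delta$. Since $\|X_1\|\le b$,

$$
\big|\mathsf E[(GX_1)^\intercal(U_1-U_{t_0})]\big|\le C\Lambda\delta b.
$$

Fix a unit vector $e$, and let $\tau$ be the first time at or after $t_0$ when $e^\intercal X=0$. Reflecting the subsequent increments of $B$ in $e^\perp$ reflects $X$. So the event $\{\tau\le1\}$ contributes zero to $\mathsf E[e^\intercal X_1\mid\mathcal G_{t_0}]$.

Before $\tau$, the boundary term in (14) pushes $e^\intercal X$ toward zero. Therefore $\mathsf P(\tau>1\mid\mathcal G_{t_0})$ is at most the probability that a scalar Brownian motion stays above $-b$ for time $b$. That probability is at most $\sqrt b$.

It follows that $\|\mathsf E[X_1\mid\mathcal G_{t_0}]\|\le b^{3/2}$, and so

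$$
\big|\mathsf E[(GX_1)^\intercal U_{t_0}]\big|\le C\Lambda\delta\sqrt b.
$$

Adding the estimates proves the lemma. ∎

### A.5 Proofs of the main results

*Proof of Prop. 2.1.* On the event $\{\theta_n\to\theta^*\}$, summation by parts and $N\alpha_N\to\infty$ give

$$
\frac1N\sum_{k\le N}\frac{\theta_k-\theta_{k-1}}{\alpha_k}\to0.
$$

By (1), Lemma A.1(i) and the ergodic theorem, the same averages converge almost surely on this event to $-\mathsf E[\xi_{j+1}\xi_1^\intercal]u/\epsilon_*\ne0$. The event therefore has probability zero. For zig-zag exploration, $\mathsf E[\xi_2\xi_1^\intercal]=-I/2$. ∎

*Proof of Prop. 2.2.* Let $f$ correspond to $\Gamma$. We use only noise sequences that depend on $(\xi,\zeta)$ and not on the objective. For $\Gamma\pm\Lambda$, equation (4) reads

$$
\epsilon_*\sqrt N\beta_N^\pm=\pm\Lambda\frac{S_N}{\sqrt N}+T_N+\frac{\epsilon_*R_N^\pm}{\sqrt N},\qquad
T_N=\frac1{\sqrt N}\sum_{k\le N}[v_k\xi_k-\epsilon_*f(\theta^*,\xi_k)].\tag{17}
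$$

(i) Take $v\equiv0$. The parallelogram identity and the hypothesis give $\limsup\mathsf E\|S_N\|^2/N\le d\,r(b)$. Lemma A.4 then gives $\liminf_{\eta\to0}\bar l_\eta\ge\ell(b)$.

For a unit vector $u$, take

$$
v_k=\delta\chi_k\operatorname{sign}(u^\intercal m_k).\tag{18}
$$

For either objective, (17) yields

$$
\epsilon_*\sqrt{N_j}\,u^\intercal(\mathsf E\beta_{N_j}-\mathsf E\beta^0_{N_j})=\delta g_j(u)+o(1),\qquad
g_j(u)=\frac{\mathsf E\sum_{k\le N_j}\chi_k|u^\intercal m_k|}{\sqrt{N_j}}.
$$

The functions $g_j$ are uniformly bounded, and have spherical means $c_dl_j$. The reverse Fatou lemma gives $\sup_u\limsup_jg_j(u)\ge c_d\bar l_\eta$. Letting $\eta\to0$ proves (i).

(ii) Use (18) with $u$ uniform on the sphere and independent of $\xi$. Then $\mathsf E[u^\intercal T_{N_j}]=\delta c_dl_j$. By (17), the parallelogram identity and Jensen's inequality,

$$
\epsilon_*^2\max_\pm\mathcal E_\delta(\xi,\Gamma\pm\Lambda)\ge\Lambda^2\bar q_\eta+\delta^2c_d^2\bar l_\eta^{\,2}.
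$$

We may assume the left side is finite. Let $(\bar q,\bar l)$ be a limit point of $(\bar q_\eta,\bar l_\eta)$ as $\eta\to0$. Lemma A.4 gives

$$
\bar l\ge\ell(b)+\mu_b(d\,r(b)-\bar q)\qquad\text{for every }b>0.
$$

There are three cases.

- The case $\bar q=0$ is impossible, since $\ell(b)\to\infty$ as $b\to0$.
- If $0<\bar q<d$, choose $b$ with $d\,r(b)=\bar q$. Then $\bar l\ge\ell(b)$.
- If $\bar q\ge d$, the bound is at least $d\Lambda^2$, which is the limit of $d\Lambda^2r(b)+\delta^2s(b)^2$ as $b\to\infty$.

This proves the first inequality.

The second is immediate when $d\Lambda^2r\ge2\kappa_d\Lambda\delta$. Otherwise, (9) gives

$$
d\Lambda^2r+\delta^2s^2\ge2\kappa_d\Lambda\delta(1-r)^{3/2}\ge2\kappa_d\Lambda\delta\Big(1-\frac{3\kappa_d\delta}{d\Lambda}\Big).
$$

Since $c_d\le d^{-1/2}$, we have $3\kappa_d/d\le3/\sqrt{d+2}<2$. ∎

*Proof of Prop. 2.3.* By (12), the sum in (2) is a martingale plus a term bounded by $C\|g\|_\infty(L_{n+k}-L_n)$. Lemma A.5 therefore gives the stronger form of (2).

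It also gives $\|L_{n+k}-L_n\|_4\le C\sqrt k$. The number of reversals is at most $\bar wL_N$, and increments of $P$ are at most $\delta$ times those of $L$. Lemma A.2 now proves (i), and gives

$$
N\beta_N=\frac1{\epsilon_*}\Big(GS_N+\sum_{k\le N}v_k\xi_k\Big)-\sum_{k\le N}h(\xi_k)+o_{L_2}(\sqrt N).\tag{19}
$$

With $v\equiv0$, Lemma A.6 yields the formula for $\mathcal E_0$.

For a unit vector $u$,

$$
u^\intercal\mathsf E\sum_{k\le N}v_k\xi_k\le\delta\,\mathsf E\sum_{k\le N}|u^\intercal m_k|,
$$

with equality for $v_k=\delta\operatorname{sign}(u^\intercal m_k)$. By Lemma A.6, the right side divided by $\sqrt N$ converges to $\delta s(b)$. These functions of $u$ have a common Lipschitz constant, so the convergence is uniform. This proves the formula for $\mathcal B_\delta$.

Finally, $\nabla\Gamma(\theta^*)=O(\epsilon_\bullet)$, so $\Gamma(\theta^*+\epsilon_*w)=\Gamma(\theta^*)+O(\epsilon_\bullet^2)$ on the support of $\pi$. The estimates for $G$ and $\sigma^2$ follow. ∎

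*Proof of Prop. 2.4.* For $0<\Lambda'<\Lambda$ and sufficiently small $c>0$, both objectives $c\|\theta-\theta^{\rm ctr}\|^2\pm\Lambda'$ belong to $\mathcal Q_\Lambda$, and $\epsilon_*=\epsilon_\bullet$. Prop. 2.2(ii), with $\Lambda'\uparrow\Lambda$, gives the lower bound.

For the upper bound, take the stated $\pi$ and any $\Gamma\in\mathcal Q_\Lambda$. The equation $\bar f(\theta^*)=0$ says that

$$
\Gamma(\theta^*+\epsilon_*\sqrt d\,e_i)=\Gamma(\theta^*-\epsilon_*\sqrt d\,e_i),\qquad1\le i\le d.
$$

Thus $G$ is diagonal with these entries, $\|G\|_{\rm op}\le\Lambda$, and $h=0$ on the support of $\pi$.

Fix $v\in\mathcal V_\delta$. Pass to a subsequence that attains $\limsup N\,\mathsf E\|\beta_N\|^2$, and along which the processes of Section A.4 converge. By (19) and uniform integrability, the limit is $\mathsf E\|GX_1+U_1\|^2/\epsilon_*^2$.

For the stated $b$,

$$
\frac{d\,\Lambda^2b^2}{d+2}=\frac{d^2c_d^2\delta^2}{b^2}=\kappa_d\Lambda\delta.
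$$

Lemma A.7 and $\epsilon_*\ge\epsilon_\bullet$ give the upper bound, uniformly in $\Gamma$ and $v$. ∎
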